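# CROSS-VALIDATION FOR SQUARED ERROR WITHOUT MOMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how $n$ held-out observations can be used to select or combine $M$ regression estimates when the errors are i.i.d., independent of the design, and need not have any moment. The regression function and the estimates are bounded by a known constant and are otherwise arbitrary. Let $M\ge\ln n$ and $T=n/\ln M$. For every symmetric error law, our criterion gives an estimate whose squared error exceeds that of the best candidate by $O_P\{T^{-1}(\ln T/\ln\ln T)^2\}$ as $T\to\infty$. This is the exact worst-case order over error laws of bounded scale, even if the law is known. The same criterion attains the optimal known-law order for each symmetric stable law of index below two and each Student law with fewer than two degrees of freedom. For Cauchy errors that order is $T^{-1}\ln\ln T$. Without symmetry, the general upper bound holds for the squared error modulo additive constants.

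*Key words and phrases:* Aggregation, characteristic function, cross-validation, heavy tails, median, minimax rate, oracle inequality.

## 1. Introduction

Let the observations follow the regression model

$$Y_i=g(X_i)+e_i,\qquad 1\le i\le n,\tag{1.1}$$

where the pairs $(X_i,e_i)$ are i.i.d. and $e_i$ is independent of $X_i$, with unknown distribution $F$. Estimates $g_1,\ldots,g_M$ of $g$ have been computed from a separate training sample. For example, $g_h$ may be the median of the responses at the $h$ nearest neighbors. The quality of a function $u$ is measured by

$$L(u)=\|u-g\|^2=\int(u-g)^2\,dP_X.\tag{1.2}$$

The aim of validation is to use (1.1) to come close to $\min_hL(g_h)$.

When the errors have a variance, this problem is well understood. Li (1984) proved consistency of least squares cross-validation for nearest neighbor averages. For normal errors, Tsybakov (2003) showed that the optimal excess over $\min_hL(g_h)$ has order $n^{-1}\ln M$ if candidates may be combined. Juditsky, Rigollet and Tsybakov (2008), Audibert (2009) and Mendelson (2019) obtained inequalities of this kind for heavier tails, with at least a second moment.

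When moments are absent, the usual response has been to change the loss. Zheng and Yang (1998) minimized the median of the absolute delete-one residuals. They proved uniform strong consistency of the selected nearest neighbor median for a class of symmetric unimodal errors. Leung (2005) studied cross-validation with a robust loss, for smooth curves and bandwidths of order $n^{-1/5}$. Baraud, Birgé and Sart (2017) obtained oracle inequalities without moment conditions, in Hellinger loss and with a leading constant larger than one. These results do not say whether arbitrary candidates can be compared in the loss (1.2), with leading constant one, when the errors have no moments.

We show that they can, provided that $F$ is symmetric and that $g$ and the candidates have a known bound. For $M\ge\ln n$, the classical remainder $T^{-1}=n^{-1}\ln M$ is multiplied by at most a constant times $(\ln T/\ln\ln T)^2$. No density, unimodality or tail condition is needed, and the factor is exact in the worst case. We also find the exact factor for the heavy-tailed stable and Student laws. It is not determined by the tails. For instance, it is $\ln\ln T$ for Cauchy errors, but it is bounded for stable errors of index below one.

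Section 2 motivates and defines the criterion. Section 3 states the results, and the Appendix contains the proofs.

## 2. Motivations and the Criterion

The three familiar criteria can all fail for the loss (1.2). Take $g=0$ and $g_1=1/4$, and let $g_2$ be the indicator of a set of probability $1/5$. Then $L(g_1)=1/16$ and $L(g_2)=1/5$. Suppose the errors are Cauchy with a small scale.

- The medians of $|Y-g_h(X)|$ are close to $1/4$ and $0$, so the median criterion eventually selects $g_2$.
- The means of $|Y-g_h(X)|-|e|$ are close to $1/4$ and $1/5$, so the $L_1$ criterion also selects $g_2$.
- The difference of the two $L_2$ criteria has a nondegenerate Cauchy limit, so the probability of selecting $g_2$ does not tend to zero.

We therefore work with (1.2) directly. For two functions $u$ and $v$,

$$L(u)-L(v)=E(u^2-v^2)(X)-2\theta(u-v),\qquad \theta(w)=E\,w(X)g(X).\tag{2.1}$$

Only $\theta(w)$ is hard to estimate, since $w(X)Y$ may have no mean. Fix $w$ with $\|w\|>0$, and suppose that $|g|\le1$ and that $F$ is symmetric. Put

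$$\varphi(\omega)=E\cos\omega e,\qquad a(\omega)=E|w(X)|\cos\omega Y,\qquad b(\omega)=E\,w(X)\sin\omega Y.$$

Let $\mu$ be the law of $g(X)\operatorname{sign}w(X)$ when $P_X$ is reweighted by $|w|/a(0)$. This is a probability measure on $[-1,1]$, and

$$\theta(w)=a(0)\int s\,\mu(ds),\qquad a(\omega)+ib(\omega)=a(0)\varphi(\omega)\int e^{i\omega s}\mu(ds).$$

For any probability measure $\nu$ on $[-1,1]$, it follows that

$$\Psi_\nu(\omega):=\int\{b(\omega)\cos\omega t-a(\omega)\sin\omega t\}\,\nu(dt)=a(0)\varphi(\omega)\iint\sin\omega(s-t)\,\mu(ds)\nu(dt).\tag{2.2}$$

Thus $\Psi_\mu=0$, whatever $F$ is. The equation $\Psi_\nu=0$ does not identify $\mu$. We shall see, however, that every approximate solution has nearly the same mean as $\mu$.

Fix $\delta\in(0,1)$. Let $k$ be the smallest odd integer not less than $\ln(10M^3\delta^{-1}\ln n)$, and put $N=\lfloor n/k\rfloor$. Form $k$ disjoint blocks of $N$ observations. For a function $Z$ of $(X,Y)$, let $m[Z]$ be the median of its $k$ block averages.

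Define $\hat\Psi_\nu$ by the first expression in (2.2), with $a$ and $b$ replaced by

$$\hat a(\omega)=m[\,|w(X)|\cos\omega Y\,],\qquad \hat b(\omega)=m[\,w(X)\sin\omega Y\,].$$

For $R\ge1$ put

$$A_R(\omega)=\frac{R^2}{(1+R\omega)^3},\qquad \hat V(R)=m[\min(R,1+|Y|)^2],$$

and let $\mathcal R=\{1,2,4,\ldots\}\cap[1,2\sqrt N]$. Let $\hat\nu$ minimize

$$\Gamma(\nu)=\max_{R\in\mathcal R}\ \hat V(R)^{-1/2}\int_0^\infty A_R(\omega)|\hat\Psi_\nu(\omega)|\,d\omega\tag{2.3}$$

over the probability measures on $[-1,1]$. The function $\Gamma$ is convex and weakly continuous, so a minimizer exists and can be chosen measurably. Our estimate of $\theta(w)$ is

$$\hat\theta(w)=\hat a(0)\int t\,\hat\nu(dt).$$

It vanishes almost surely if $\|w\|=0$.

Following (2.1), set $\hat d(u,h)=m[(u^2-g_h^2)(X)]-2\hat\theta(u-g_h)$. The cross-validated index is

$$\hat h=\arg\min_h\mathrm{cv}(h),\qquad \mathrm{cv}(h)=\max_{h'}\hat d(g_h,h').\tag{2.4}$$

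To obtain the smallest remainder we also allow the average of two candidates. With $\mathcal U=\{(g_h+g_{h'})/2:1\le h,h'\le M\}$, define

$$\hat u=\arg\min_{u\in\mathcal U}\max_h\Big\{\hat d(u,h)+\tfrac1{36}\,m[(u-g_h)^2(X)]\Big\}.\tag{2.5}$$

Neither rule uses $F$ or its scale.

Several ingredients come from earlier work. The median of block means is due to Nemirovsky and Yudin (1983). Rule (2.5) adapts the star algorithm of Audibert (2007), as analyzed by Liang, Rakhlin and Sridharan (2015), and midpoints also appear in Mendelson (2019). Delaigle and Hall (2016) used the fact that a symmetric error does not change the phase of a characteristic function.

For a known error law, linear functionals in convolution models were studied by Butucea and Comte (2009), and Polyanskiy and Wu (2019) gave a general duality theory. For an unknown law without moments, the closest result known to us is that of Diakonikolas, Karmalkar, Park and Tzamos (2023). They estimate a difference of means under a common additive error, with polynomial sample complexity. Their perturbations need only have bounded variance, whereas we use boundedness to come within a logarithm of the root-$n$ rate.

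## 3. Main Results

We impose the following conditions on model (1.1).

(I) The pairs $(X_i,e_i)$ are i.i.d., $X_i$ takes values in an arbitrary measurable space, and $e_i$ is independent of $X_i$.

(II) The error distribution $F$ is symmetric about $0$.

(III) $|g|\le1$ and $|g_h|\le1$ for $1\le h\le M$, where $M\ge2$. The candidates are nonrandom or independent of the sample (1.1).

(IV) $n\ge3$, and the block length satisfies $N\ge16$.

Any other known bound in (III) can be reduced to $1$ by a change of units. Write

$$\Lambda_x=\frac{\ln x}{\ln\ln x},\qquad V(R)=E\min(R,1+|e|)^2.$$

The role of the error variance is played by $V(R_N)$. Here $R_N=R_N(F)$ is the infimum of $1+\sum_{j=1}^m1/\omega_j$ over all finite sequences $0<\omega_1\le\cdots\le\omega_m$ such that

$$\varphi\ge e^{-j}/10\ \text{ on }[0,\omega_j]\quad(1\le j\le m),\qquad e^{-m}\min(1,\omega_m/m)^m\le1/N.\tag{3.1}$$

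Such sequences exist for every $F$, because $\varphi$ is continuous and $\varphi(0)=1$.

**Theorem 3.1.** *Assume* (I)–(IV). *There is an absolute constant $C$ such that, with probability at least $1-\delta$,*

$$L(\hat u)\le\min_hL(g_h)+\frac{Cv}{N},\qquad \|g_{\hat h}-g\|\le\min_h\|g_h-g\|+C\sqrt{\frac vN},\tag{3.2}$$

*for either of the following choices of $v$.*

(a) *$v=\sigma^2\Lambda_N^2$, where $\sigma\ge1$ and $P(|e|\le\sigma)\ge2/3$. If $F$ is unimodal, $2/3$ may be replaced by $1/2$.*

(b) *$v=V(R_N)$, provided that $R_N\le\sqrt N$.*

To state optimality, let $X$ be uniform on $[0,1]$. Let $\rho_{n,M}(F)$ be the infimum of the numbers $r$ for which some procedure $\tilde u$ satisfies

$$P\{L(\tilde u)>\min_hL(g_h)+r\}\le1/10$$

for all $g,g_1,\ldots,g_M$ bounded by $1$. This procedure may use $F$ and may return any function. We take $M\ge\max(2,\ln n)$ and put $T=n/\ln M$. For $\delta=1/10$ and large $T$, we then have $N\asymp T$.

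**Theorem 3.2.** *For all sufficiently large $T$, with absolute constants,*

$$\sup_F\rho_{n,M}(F)\asymp\frac1T\Big(\frac{\ln T}{\ln\ln T}\Big)^2,$$

*where $F$ ranges over the symmetric laws with $P(|e|\le1)\ge2/3$. The rule $\hat u$ with $\delta=1/10$ attains this order uniformly over these laws. The lower bound holds for a law, depending on $T$, with a smooth, positive, symmetric and unimodal density.*

**Theorem 3.3.** *Let $F$ be one of the following laws, with any fixed scale. Then $\rho_{n,M}(F)\asymp v_T/T$ for all sufficiently large $T$, with constants depending only on $F$. The same rule $\hat u$, with $\delta=1/10$, attains this order in every case.*

| Error law | $v_T$ |
|---|---|
| Symmetric stable, index $0<\beta<1$ | $1$ |
| Cauchy | $\ln\ln T$ |
| Symmetric stable, index $1<\beta<2$ | $(\ln T/\ln\ln T)^{(\beta-1)(2-\beta)/\beta}$ |
| Student, $0<\beta<2$ degrees of freedom | $(\ln\ln T)^{2-\beta}$ |

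The stable and Student laws with $\beta=1/2$ have tails of the same order, but their optimal rates differ.

**Remark 1.** Let $g_h$, $1\le h\le n$, be the nearest neighbor medians from a training sample, truncated to $[-1,1]$, and take $\delta=n^{-2}$. Theorem 3.1 and the Borel–Cantelli lemma give, for every symmetric $F$,

$$\|g_{\hat h}-g\|\le\min_h\|g_h-g\|+O\{n^{-1/2}(\ln n)^{3/2}\}\quad\text{a.s.}$$

Hence $L(g_{\hat h})/\min_hL(g_h)\to1$ almost surely on the event that $n(\ln n)^{-3}\min_hL(g_h)\to\infty$. Unlike the theorem of Zheng and Yang (1998), this concerns a random design, a held-out sample and squared error.

**Remark 2.** Symmetry is needed only to identify the level of $g$. For an arbitrary $F$, pair the observations and apply the rules to the responses $(Y-Y')/2$ and the candidates $\{g_h(X)-g_h(X')\}/2$. The error $(e-e')/2$ is symmetric, and the loss becomes $\frac12\operatorname{Var}\{u(X)-g(X)\}$. So Theorem 3.1(a) holds for the loss $\inf_c\|u-g-c\|^2$, with $\lfloor n/2\rfloor$ in place of $n$. One may take any $\sigma\ge1$ such that some interval of length $2\sigma$ has $F$-probability at least $5/6$.

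**Remark 3.** Suppose that $\varphi\ge e^{-Q}$ on $[0,\infty)$, where $Q$ is nondecreasing and $\int_1^\infty Q(\omega)\omega^{-2}d\omega<\infty$. Let $\omega_j\le j^2$ be as large as the first condition in (3.1) allows. At most $Q(\omega)+\sqrt\omega$ of these numbers are below $\omega$, so $\sum_j1/\omega_j<\infty$. Thus $R_N$ is bounded, and (3.2) has the classical remainder $O(1/N)$, however heavy the tails are.

**Remark 4.** Independence of $e$ and $X$ cannot be dropped. Let $U_A$ be the uniform law on $[-A,A]$. Consider two models, in which $g=\pm1$ with probability $3/5$ and error law $\frac23U_1+\frac13U_A$, while $g=\mp1$ with probability $2/5$ and error law $U_1$. The means of $g$ are $\pm1/5$, but the two laws of $Y$ merge in total variation as $A\to\infty$. The proof of Lemma A.5 then gives a worst-case remainder of at least $1/200$ for every $n$.

## Appendix. Proofs of Theorems 3.1–3.3

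We condition on the candidates throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Lemmas A.1–A.4. We write $\|Z\|_p=(E|Z|^p)^{1/p}$ and $\operatorname{sinc}x=x^{-1}\sin x$. The total variation norm of a signed measure $\lambda$ is $\|\lambda\|$.

**Lemma A.1.** *Let $p=k/2$. If $EZ^2<\infty$, then $\|m[Z]-EZ\|_p\le4\|Z\|_2/\sqrt N$.*

**Proof.** We may assume $\|Z\|_2>0$. Put $D=\sqrt N\,|m[Z]-EZ|/(2\|Z\|_2)$. If $D>t$, then at least $k/2$ block averages deviate from $EZ$ by more than $2t\|Z\|_2/\sqrt N$. Chebyshev's inequality and independence give

$$P(D>t)\le2^k(4t^2)^{-k/2}=t^{-2p},\qquad t\ge1.$$

Hence $ED^p\le2$. Since $p\ge1$, the lemma follows. ∎

We use this together with Markov's inequality in the form

$$P(|W|>e^2\|W\|_p)\le e^{-k}.\tag{A.1}$$

The next lemma is the main step. It bounds the mean of a compactly supported measure by the asymmetry of its convolution with $F$. The cutoff function in the proof is the one used for the Denjoy–Carleman theorem; see Hörmander (1983, Section 1.3).

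**Lemma A.2.** *Let $\omega_1,\ldots,\omega_m$ satisfy* (3.1), *and let $R\ge1+\sum_j1/\omega_j$. For a probability measure $G$ on $[-2,2]$, put $\Phi(\omega)=\int\sin\omega t\,G(dt)$. Then*

$$\Big|\int t\,G(dt)\Big|\le C\int_0^\infty A_R(\omega)|\varphi(\omega)\Phi(\omega)|\,d\omega+\frac{CR}N.$$

**Proof.** Put $\Omega=\omega_m$. Form a list of half-widths $\tau$ consisting of

- three copies of $R$;
- the numbers $2e/\omega_j$, $1\le j\le m$;
- $m$ copies of $8e/\Omega$.

Let $S=2+\sum\tau$. Since $m/\Omega\le R$, we have $S\le CR$. Let $\chi$ be the convolution of the indicator of $[-S,S]$ with the uniform densities on all the intervals $[-\tau,\tau]$. Then $\chi=1$ on $[-2,2]$, and its Fourier transform is

$$\hat\chi(\omega)=2S\operatorname{sinc}(S\omega)\prod_\tau\operatorname{sinc}(\tau\omega).$$

Both $|\operatorname{sinc}x|$ and $|\operatorname{sinc}'x|$ are at most $\min(1,2/x)$ for $x>0$. The product rule therefore gives

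$$|\hat\chi'(\omega)|\le CA_R(\omega)B(\omega),\qquad B(\omega)=\min\Big(1,\frac{\Omega}{4e\omega}\Big)^m\prod_{j=1}^m\min\Big(1,\frac{\omega_j}{e\omega}\Big).$$

By Fourier inversion and integration by parts, $t\chi(t)=-\pi^{-1}\int_0^\infty\hat\chi'(\omega)\sin\omega t\,d\omega$. Integrating against $G$, we obtain

$$\Big|\int t\,G(dt)\Big|\le C\int_0^\infty A_RB|\Phi|.\tag{A.2}$$

Set $\omega_0=0$. For $\omega_j<\omega\le\omega_{j+1}$ with $0\le j<m$, we have $B(\omega)\le e^{-j}\le10e\,\varphi(\omega)$. This bounds the part of (A.2) over $[0,\Omega]$.

For $\omega>\Omega$ nothing is known about $\varphi$, so we extrapolate $\Phi$. Interpolate it by a polynomial at the $m$ points $x+j\Omega/m$, $0\le j<m$, where $0\le x\le\Omega/m$. At $\omega$, the $j$th Lagrange basis polynomial is bounded by

$$\frac{(m\omega/\Omega)^{m-1}}{j!\,(m-1-j)!}\le\Big(\frac{2e\omega}\Omega\Big)^m.$$

Since $|\Phi^{(m)}|\le2^m$, the interpolation error is at most $(2\omega)^m/m!\le(2e\omega/m)^m$. Averaging over $x$ yields

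$$|\Phi(\omega)|\le\Big(\frac{2e\omega}\Omega\Big)^m\Big\{\frac m\Omega\int_0^\Omega|\Phi|+\Big(\frac\Omega m\Big)^m\Big\}.$$

We also have $|\Phi|\le1$ and $B(\omega)\le e^{-m}\{\Omega/(4e\omega)\}^m$. Together with (3.1), these bounds give

$$B(\omega)|\Phi(\omega)|\le\frac{e^{-m}}\Omega\int_0^\Omega|\Phi|+\frac1N,\qquad\omega>\Omega.$$

Now $\int_0^\infty A_R=R/2$, and $\int_\Omega^\infty A_R\le\Omega A_R(\Omega)$ because $R\Omega\ge1$. The function $A_R$ decreases, and $e^{-m}\le10\varphi$ on $[0,\Omega]$. Hence

$$\int_\Omega^\infty A_RB|\Phi|\le10\int_0^\Omega A_R\,\varphi\,|\Phi|+\frac RN.$$

Substitution in (A.2) completes the proof. ∎

**Lemma A.3.** *Assume* (I)–(IV) *and $R_N\le\sqrt N$. For each $w\in L^2(P_X)$, with probability at least $1-(2|\mathcal R|+1)e^{-k}$,*

$$|\hat\theta(w)-\theta(w)|\le C\|w\|\sqrt{V(R_N)/N}.$$

**Proof.** We may assume $\|w\|>0$. Simultaneously for all $\nu$,

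$$|\hat\Psi_\nu(\omega)-\Psi_\nu(\omega)|\le D(\omega):=|\hat b(\omega)-b(\omega)|+\min(1,\omega)\,|\hat a(\omega)-a(\omega)|.$$

Put $s(\omega)=\|\min\{1,\omega(1+|e|)\}\|_2$. Since $|g|\le1$ and $e$ is independent of $X$, we have $\|w(X)\sin\omega Y\|_2\le\|w\|s(\omega)$. Moreover,

$$\min(1,\omega)\le s(\omega)\le(1+R\omega)\sqrt{V(R)}/R.$$

Lemma A.1 gives $\|D(\omega)\|_p\le8\|w\|s(\omega)/\sqrt N$. By Minkowski's integral inequality,

$$\Big\|\int_0^\infty A_RD\Big\|_p\le8\|w\|\sqrt{V(R)/N}.$$

Next let $V_Y(R)=E\min(R,1+|Y|)^2$, which lies between $V(R)/4$ and $4V(R)$. For $R\in\mathcal R$, Lemma A.1 gives

$$\|\hat V(R)-V_Y(R)\|_p\le4R\sqrt{V_Y(R)/N}\le8\sqrt{V_Y(R)}.$$

Both $\hat V(R)$ and $V_Y(R)$ are at least $1$. So a bound $|\hat V-V_Y|\le C\sqrt{V_Y}$ implies $\hat V\asymp V_Y$.

By (A.1), the following therefore hold with the stated probability, for all $R\in\mathcal R$:

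$$\int_0^\infty A_RD\le C\|w\|\sqrt{\frac{V(R)}N},\qquad \hat V(R)\asymp V(R),\qquad|\hat a(0)-a(0)|\le\frac{C\|w\|}{\sqrt N}.\tag{A.3}$$

Since $\Psi_\mu=0$, these imply $\Gamma(\hat\nu)\le\Gamma(\mu)\le C\|w\|/\sqrt N$. A second use of (A.3) gives

$$\int_0^\infty A_R|\Psi_{\hat\nu}|\le C\|w\|\sqrt{V(R)/N},\qquad R\in\mathcal R.$$

Choose $R\in\mathcal R$ with $R_N<R\le2R_N$. Apply Lemma A.2 to the law of $s-t$ under $\mu(ds)\hat\nu(dt)$. By (2.2),

$$a(0)\Big|\int s\,\mu(ds)-\int t\,\hat\nu(dt)\Big|\le C\|w\|\sqrt{V(R)/N}+Ca(0)R/N.$$

Here $a(0)\le\|w\|$, $R\le2\sqrt N$ and $1\le V(R)\le4V(R_N)$. The last inequality in (A.3) completes the proof. ∎

The following is a version for midpoints of the geometric inequality of Liang, Rakhlin and Sridharan (2015).

**Lemma A.4.** *There is $u_0\in\mathcal U$ such that $\|u_0-g_h\|^2\le18\{L(g_h)-L(u_0)\}$ for all $h$.*

**Proof.** Let $g_*$ be a best candidate. Let $u_0$ minimize $L(u)+\frac12\|u-g_*\|^2$ over the functions $u=(g_*+g_h)/2$, and put $D_h=L(g_h)-L(u_0)$. Comparison with $u=g_*$ gives $\|u_0-g_*\|^2\le2D_h$. Comparison with $u=(g_*+g_h)/2$ and the parallelogram law give

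$$L(u_0)\le\tfrac12\{L(g_*)+L(g_h)\}-\tfrac18\|g_h-g_*\|^2,$$

so that $\|g_h-g_*\|^2\le8D_h$. The triangle inequality finishes the proof, because $(\sqrt2+\sqrt8)^2=18$. ∎

We turn to lower bounds. From now on $F$ has a positive symmetric density $f$, and $\|q\|_f^2=\int q^2/f$. The next lemma combines Assouad's argument with a pair of mixing distributions; see Tsybakov (2009, Chapter 2) and Lepski, Nemirovski and Spokoiny (1999).

**Lemma A.5.** *Let $\lambda$ be an odd signed measure on $[-1,1]$ with $\int s\,\lambda(ds)=1$. If $\Delta>0$ satisfies*

$$\Delta\|\lambda\|\le\tfrac12,\qquad\Delta^2\|f*\lambda\|_f^2\le\frac1{16T},$$

*then $\rho_{n,M}(F)\ge\Delta^2/8$.*

**Proof.** Write $\delta_s$ for the unit mass at $s$. The probability measures

$$\mu_\pm=(1-\Delta\|\lambda\|)\delta_0+\Delta|\lambda|\pm\Delta\lambda$$

have means $\pm\Delta$, and $f*\mu_\pm\ge f/2$. Therefore

$$H^2:=\int\big(\sqrt{f*\mu_+}-\sqrt{f*\mu_-}\big)^2\le2\Delta^2\|f*\lambda\|_f^2\le\frac1{8T}.$$

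Divide $[0,1]$ into $K=\lfloor\log_2M\rfloor$ equal cells, so that $n/K\le2T$. For $\epsilon\in\{-1,1\}^K$, let $g_\epsilon$ equal $\Delta\epsilon_l$ on cell $l$. These functions, repeated if necessary, are the candidates.

Draw $\epsilon$ uniformly. Subdivide the cells into $J$ equal subcells in all. Let $g$ be constant on each subcell, with values drawn independently from $\mu_{\epsilon_l}$ within cell $l$.

Let $\tilde u$ be any procedure. Truncation to $[-1,1]$ cannot increase its loss, so assume $|\tilde u|\le1$. We have

$$L(\tilde u)-L(g_\epsilon)=\|\tilde u-g_\epsilon\|^2+2\int(\tilde u-g_\epsilon)(g_\epsilon-g).\tag{A.4}$$

The subcells containing observations contribute at most $8n/J$ to the last term. Given $\epsilon$, the data and $\tilde u$, the other subcells contribute a centered sum with variance at most $C/J$. So the last term tends to zero in probability as $J\to\infty$.

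Except with probability at most $n^2/J$, no two observations share a subcell. Given $\epsilon$, the law of the data therefore converges in total variation to that of an i.i.d. sample in which $Y$ has density $f*\mu_{\epsilon_l}$ on cell $l$. For sign vectors differing in one coordinate, these limit laws have squared Hellinger distance at most $nH^2/K\le1/4$. Their total variation distance is thus at most $1/2$.

Estimate $\epsilon_l$ by the sign of the average of $\tilde u$ on cell $l$. In the limit, the expected fraction of wrong signs is at least $1/4$. So that fraction is at least $1/8$ with probability at least $1/7$. By Jensen's inequality, each wrong sign contributes at least $\Delta^2/K$ to $\|\tilde u-g_\epsilon\|^2$.

By (A.4), for every $r<\Delta^2/8$ there is then a function $g$ for which $P\{L(\tilde u)>\min_hL(g_h)+r\}>1/10$. ∎

To construct $\lambda$, we imitate large shifts of $f$ by signed combinations of shifts in $[-1,1]$.

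**Lemma A.6.** *Let $f$ be nonincreasing on $[0,\infty)$ with $f(y/2)\le C_0f(y)$, and let $3\le R\le\ln T$. Suppose that there are signed measures $\lambda_t$, $|t|\le R$, on a fixed finite subset of $[-1,1]$, with weights continuous in $t$, such that*

$$\|\lambda_t\|\le T^{1/4},\qquad\Big|\int s\,\lambda_t(ds)-t\Big|\le1,\qquad\|f*\lambda_t-f(\cdot-t)\|_f\le C_0.\tag{A.5}$$

*Then $\rho_{n,M}(F)\ge cR^3f(2R)/T$ for large $T$, where $c$ depends only on $C_0$.*

**Proof.** Let $\kappa(t)=3t/(2R^3)$ for $|t|\le R$, and $\kappa=0$ elsewhere. Then $\int t\kappa(t)\,dt=1$ and $\int|\kappa|=3/(2R)$. We have $|f*\kappa|\le3/(2R^2)$ everywhere, and $|f*\kappa(y)|\le3f(y/2)/(2R)$ for $|y|\ge2R$. Hence

$$\|f*\kappa\|_f^2\le\frac{C}{R^3f(2R)}+\frac C{R^2}.$$

Put $v=R^3f(2R)$. Unimodality gives $v\le R^2$, so the right side is at most $C/v$.

Let $\lambda'=\int\lambda_t\,\kappa(t)\,dt$. By (A.5), its first moment is at least $1/2$, its norm is at most $T^{1/4}/2$, and $\|f*\lambda'-f*\kappa\|_f\le C/R$. Taking the odd part preserves the first moment and increases neither $\|\lambda'\|$ nor $\|f*\lambda'\|_f$. After division by the first moment, we obtain an odd measure $\lambda$ with

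$$\int s\,\lambda(ds)=1,\qquad\|\lambda\|\le T^{1/4},\qquad\|f*\lambda\|_f^2\le C/v.$$

Lemma A.5 applies with $\Delta=c\sqrt{v/T}$, because $v\le(\ln T)^2$. ∎

**Lemma A.7.** *For large $T$, measures as in Lemma A.6 exist in the following cases.*

(a) *Suppose that $\|(1+y^2)^{-1}\|_f\le C_0$ and that, for some $\gamma\in[0,1)$,*

$$|f^{(m)}(y)|\le C_1^m\,m^{\gamma m}/(1+y^2),\qquad m\ge2.\tag{A.6}$$

*Then one may take $R=c\Lambda_T^{1-\gamma}$. The constant $c$ and the required size of $T$ depend only on $C_1$ and $\gamma$.*

(b) *Suppose that $f(y)$ is proportional to $(b^2+y^2)^{-(1+\beta)/2}$, with $b>0$ and $0<\beta<2$ fixed. Then one may take $R\asymp\ln\ln T$.*

**Proof.** (a) Let $m=\lfloor\Lambda_T/4\rfloor$. Take $m$ equally spaced nodes $s_j$ from $-1$ to $1$, with Lagrange basis polynomials $l_j$, and put $\lambda_t=\sum_jl_j(t)\delta_{s_j}$. Its first moment is exactly $t$. For $|t|\le R$ and small $c$,

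$$\|\lambda_t\|\le\frac{\{2R(m-1)\}^{m-1}}{(m-1)!}\le(2eR)^m\le m^m\le T^{1/4}.$$

The interpolation remainder and (A.6) give

$$|f*\lambda_t(y)-f(y-t)|\le\frac{(2R)^m}{m!}\sup_{|s|\le R}|f^{(m)}(y-s)|\le(2eC_1Rm^{\gamma-1})^m\frac{4R^2}{1+y^2}.$$

Choose $c$ so that $2eC_1Rm^{\gamma-1}\le1/2$. The last bound is then at most $(1+y^2)^{-1}$ for large $T$.

(b) The density extends analytically to the strip $|\operatorname{Im}t|<b/2$, where $|f(t)|\le Cf(\operatorname{Re}t)$. For real $y$, one of $|\operatorname{Re}t|$ and $|y-\operatorname{Re}t|$ is at least $|y|/2$. Throughout the strip we therefore have

$$|f(t)f(y-t)|\le Cf(y),\qquad|tf(t)|\le C.\tag{A.7}$$

The map $z(t)=\tanh\{\pi t/(2b)\}$ takes the strip conformally onto the unit disc. Put

$$m=\lfloor\sqrt{\ln T}\rfloor,\qquad R=\frac{b\ln m}{2\pi}.$$

Then $1-|z(t)|\ge m^{-1/2}$ for real $|t|\le R$. Define $s_j$ by $z(s_j)=j/m^2$, $1\le j\le m$. These points lie in $[0,1]$ for large $T$. Let $l_j$ now be the Lagrange basis polynomials for the nodes $j/m^2$.

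Let $U$ be bounded and analytic on the strip, and let $z=z(t)$ with $t\in[-R,R]$. Hermite's contour formula for the interpolation error, applied on circles tending to the unit circle, gives

$$\Big|U(t)-\sum_jl_j(z)U(s_j)\Big|\le\frac{(|z|+1/m)^m\sup|U|}{(1-1/m)^m(1-|z|)}\le C\sqrt m\,e^{-\sqrt m}\sup|U|.\tag{A.8}$$

Set $\lambda_t=f(t)^{-1}\sum_jl_j(z(t))f(s_j)\delta_{s_j}$. Apply (A.8) to the two functions in (A.7), and use $1/f(t)\le CR^3$. For large $T$ we obtain

$$|f*\lambda_t(y)-f(y-t)|\le f(y),\qquad\Big|\int s\,\lambda_t(ds)-t\Big|\le1.$$

Finally, $\|\lambda_t\|\le CR^3m(2m^2)^m\le T^{1/4}$ for large $T$. ∎

**Proof of Theorem 3.1.** We first prove (b). There are at most $M^3$ pairs $(u,h)$ with $u\in\mathcal U$. For each pair, apply Lemma A.3 to $w=u-g_h$. Also apply Lemma A.1 and (A.1) to $u^2-g_h^2$ and to $w^2$, both of which have $L^2$ norm at most $2\|w\|$. The total failure probability is at most

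$$M^3(2|\mathcal R|+3)e^{-k}\le10M^3(\ln n)e^{-k}\le\delta.$$

Put $\eta=C\sqrt{V(R_N)/N}$. On the remaining event, both $\hat d(u,h)$ and the expression in braces in (2.5) are within $\eta\|u-g_h\|$ of their population values. These values are, respectively,

$$L(u)-L(g_h)\qquad\text{and}\qquad L(u)-L(g_h)+\|u-g_h\|^2/36.$$

At the function $u_0$ of Lemma A.4, the criterion (2.5) is therefore at most $\sup_{x\ge0}(\eta x-x^2/36)=9\eta^2$. The same bound holds at $\hat u$. For every $h$ it follows that

$$L(\hat u)-L(g_h)\le9\eta^2+\eta\|\hat u-g_h\|-\|\hat u-g_h\|^2/36\le18\eta^2.$$

Now write $r_h=\|g_h-g\|$, and let $r=r_{h^*}$ be its minimum. For every $h$,

$$\hat d(g_{h^*},h)\le(r+r_h)(r-r_h+\eta)\le\eta(2r+\eta).$$

Thus $\mathrm{cv}(\hat h)\le\eta(2r+\eta)$, and hence

$$r_{\hat h}^2-r^2\le\eta(r_{\hat h}+r)+\eta(2r+\eta).$$

If $r_{\hat h}+r\ge\eta$, division gives $r_{\hat h}-r\le3\eta$. Otherwise this bound is immediate. This proves (b).

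For (a), we check that $\varphi\ge1/10$ on $[0,1/(2\sigma)]$. If $P(|e|\le\sigma)\ge2/3$, then $\varphi\ge\frac23\cos\frac12-\frac13>\frac1{10}$ there.

If $F$ is unimodal, Khinchin's theorem represents $e$ as $ZU$, where $Z\ge0$ and $U$ is independent of $Z$ and uniform on $[-1,1]$. We use the inequality

$$\operatorname{sinc}x\ge\min\{1,1/(2x)\}-2/5,\qquad x\ge0.$$

It holds because $\operatorname{sinc}x$ is at least $0.84$, $0.45$, $0$ and $-0.22$ on $[0,1]$, $[1,2]$, $[2,\pi]$ and $[\pi,\infty)$, respectively. For $0\le\omega\le1/(2\sigma)$ it gives

$$\varphi(\omega)=E\operatorname{sinc}(\omega Z)\ge E\min(1,\sigma/Z)-\tfrac25=P(|e|\le\sigma)-\tfrac25\ge\tfrac1{10}.$$

In both cases (3.1) holds with $\omega_j=1/(2\sigma)$ and $m=\lceil C\Lambda_N\rceil$, since then $m^m\ge N$. Hence $R_N\le C\sigma\Lambda_N$. If $R_N\le\sqrt N$, then (a) follows from (b) and $V(R)\le R^2$. Otherwise $\sigma^2\Lambda_N^2/N\ge c$, and (3.2) holds because $L\le4$. ∎

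**Proof of Theorem 3.2.** The upper bound is Theorem 3.1(a). For the lower bound, consider the density proportional to

$$\int_{|y|}^\infty x^{-3}\sin^4x\,dx.$$

It is symmetric and unimodal, and it is comparable to $(1+y^2)^{-1}$. Its derivative is a multiple of the entire function $z^{-3}\sin^4z$, which is bounded by $Ce^{4|\operatorname{Im}z|}(1+|z|)^{-3}$. Cauchy's estimate on a circle of radius $m$ about $y$ gives (A.6) with $\gamma=0$.

Rescale this density by a fixed factor to obtain a density $q$ with $\int_{-1}^1q\ge8/9$. For $R\ge1$ put

$$f(y)=\tfrac34\,q(y)+\tfrac1{4R}\,q(y/R).$$

Then $P(|e|\le1)\ge2/3$ and $f(2R)\ge c/R$. The bounds $f(y/2)\le C_0f(y)$ and $\|(1+y^2)^{-1}\|_f\le C_0$ hold with a constant independent of $R$. So does (A.6) with $\gamma=0$.

Take $R=c\Lambda_T$. Lemmas A.7(a) and A.6 give $\rho_{n,M}(F)\ge c\Lambda_T^2/T$. ∎

**Proof of Theorem 3.3.** Each law in the table has a symmetric unimodal density with $f(y)\asymp(1+|y|)^{-1-\beta}$, where $\beta=1$ for the Cauchy law. For the stable laws, see Zolotarev (1986). Consequently $f(y/2)\le C_0f(y)$, and

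$$V(R)\asymp R^{2-\beta}\asymp R^3f(2R),\qquad R\ge1.\tag{A.9}$$

*Upper bounds.* For a stable law, $\varphi(\omega)=\exp(-|b\omega|^\beta)$ for some $b>0$. We take $\omega_j=j^{1/\beta}/b$ in (3.1).

- If $\beta<1$, take $m=\lceil\ln N\rceil$. Then $R_N\le C$.
- If $\beta=1$, the same $m$ gives $R_N\le C\ln\ln N$.
- If $\beta>1$, then $\omega_m/m=m^{1/\beta-1}/b$, so $m=\lceil C\Lambda_N\rceil$ suffices. This gives $R_N\le C\Lambda_N^{1-1/\beta}$.

A Student error has the form $bZ/\sqrt W$, with $Z$ standard normal and $W$ an independent chi-square variable. Hence, for $\omega\ge0$,

$$\varphi(\omega)=E\exp\{-b^2\omega^2/(2W)\}\ge P(W\ge\omega)e^{-b^2\omega/2}\ge ce^{-C\omega}.$$

Since $\varphi\ge1/10$ near zero, it follows that $\varphi(\omega)\ge e^{-C'\omega}/10$ for all $\omega\ge0$. Taking $\omega_j=j/C'$ and $m=\lceil\ln N\rceil$ gives $R_N\le C\ln\ln N$.

Theorem 3.1(b), (A.9) and $N\asymp T$ now yield all the upper bounds.

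*Lower bounds.* For a stable law with $\beta<1$, take $\lambda=(\delta_1-\delta_{-1})/2$. Then $|f*\lambda|\le Cf$, and Lemma A.5 gives $\rho_{n,M}(F)\ge c/T$.

For the Student laws, including the Cauchy law, apply Lemmas A.7(b) and A.6 together with (A.9).

For a stable law with $1<\beta<2$, Fourier inversion and two integrations by parts give, for $m\ge2$,

$$(1+y^2)|f^{(m)}(y)|\le\int|\omega^m\varphi(\omega)|\,d\omega+\int|\{\omega^m\varphi(\omega)\}''|\,d\omega\le C^m\,m^{m/\beta}.$$

The last step uses Stirling's bound for the gamma function. Also $\|(1+y^2)^{-1}\|_f<\infty$, because $\beta<2$. Lemma A.7(a) therefore applies with $\gamma=1/\beta$. Lemma A.6 and (A.9) give

$$\rho_{n,M}(F)\ge c\,\Lambda_T^{(1-1/\beta)(2-\beta)}/T,$$

which completes the proof. ∎
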